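# Long Steps in Relaxed Gradient-Projection Methods: A Two-Thirds Law and a Barrier to Acceleration

Claude

*Autonomous unpublished manuscript*

We study the relaxed viscosity method with regularization for smooth convex minimization over a closed convex set, with one step size $\lambda$ and prescribed relaxation parameters in $[0,1]$. When each full step is followed by $m$ relaxed steps, the largest $\lambda L$ that guarantees strong convergence has the exact order $m^{2/3}$, where $L$ is the Lipschitz constant of the gradient. For $m=1$ and relaxation $\sigma\in[2/3,1)$, the threshold is $2/\sigma$. For the iteration without viscosity and regularization, we prove that no prescribed relaxations improve the dimension-free worst-case order $1/n$, although they do in the absence of constraints.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point mapping onto $C$. The function $f:H\to\mathbf R$ is convex and has an $L$-Lipschitz gradient on all of $H$. We suppose that the minimization problem (MP)

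$$\min_{x\in C}f(x)\tag{1}$$

has a nonempty solution set $\Gamma$, and we write $f^*$ for its optimal value. The gradient-projection algorithm (GPA) can be given variable parameters in two ways. One may vary the step size,

$$z_{k+1}=P_C(z_k-h_k\nabla f(z_k)),\tag{2}$$

or one may fix a step size $\lambda$ and vary a relaxation parameter $t_k\in[0,1]$,

$$z_{k+1}=(1-t_k)z_k+t_kP_C(z_k-\lambda\nabla f(z_k)).\tag{3}$$

If $C=H$ and $h_k=\lambda t_k$, the two iterations coincide. The usual analyses require $\lambda<2/L$ [2], or at least $\lambda t_k<2/L$ [3].

Ceng, Xu, and Wen [1] combined relaxation with Tikhonov regularization and with the viscosity method of Moudafi [4]. When it is applied to MP (1) alone, their scheme alternates a full gradient-projection step with a relaxed one. They proved strong convergence for $\lambda<2/L$. That range is available without the relaxed step, so their theorem does not show what this step contributes.

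A full step followed by a relaxed one is a long step followed by a short one, and such patterns are known to be useful. Grimmer [5] proved that gradient descent tolerates periodic steps beyond $2/L$. Altschuler and Parrilo [6] obtained the error $O(n^{-p})$, $p=\log_2(1+\sqrt2)>1.27$, with their silver step sizes. Bok and Altschuler [7] extended this rate to (2). A series of lower bounds [8–11] has since shown that the exponent $p$ is optimal for prescribed step sizes. The scheme of [1] thus raises the following question: *in the presence of constraints, how long a step, and how much speed, can relaxation alone provide?*

In this paper we determine the order of both quantities, for relaxations in $[0,1]$ that are chosen in advance. If each full step is followed by $m$ relaxed steps, the best bound on $\lambda L$ has order $m^{2/3}$ (Theorem 9). Without constraints it grows at least linearly in $m$. Moreover, (3) cannot be accelerated: for every $n$, $\lambda$, and $t_0,\dots,t_{n-1}$, there is a problem on an orthant of sufficiently high dimension for which even the best iterate has an error of order at least $1/n$ (Theorem 11). As an application, we find the exact step size threshold of the minimization scheme of [1] for a constant relaxation $\sigma\in[2/3,1)$ (Theorem 13).

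## 2. Preliminaries

Dividing $f$ and the regularization parameters by $L$, and multiplying $\lambda$ by $L$, leaves all iterations unchanged. We therefore take $L=1$ in all auxiliary results and proofs. The letter $K$ denotes positive constants that may change from line to line. Put

$$G=P_C(I-\lambda\nabla f),\qquad v=\frac{I-G}{\lambda},\qquad \nu=v-\nabla f,\qquad G_t=I-t\lambda v .\tag{4}$$

Thus (3) reads $z_{k+1}=G_{t_k}z_k$. These mappings are Lipschitz continuous for every $\lambda>0$, and $v$ vanishes on $\Gamma$.

**Lemma 1** (see [12]). *For all $x,y\in H$,*

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2.\tag{5}$$

*In particular, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2$.*

**Proposition 2.** *For all $x,q\in C$,*

$$\langle\nu(x),Gx-q\rangle\ge0,\qquad \langle\nu(x),v(x)\rangle\le0,\tag{6}$$

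$$\langle v(x),x-q\rangle\ge f(x)-f(q)+\lambda\langle\nu(x),v(x)\rangle.\tag{7}$$

*If $\{x_n\}\subset C$ is bounded and $v(x_n)\to0$, then every weak cluster point of $\{x_n\}$ lies in $\Gamma$.*

*Proof.* The first inequality is the characterization of $P_C$, and the second is its case $q=x$. For (7), write $v=\nabla f+\nu$ and use convexity together with $x-q=\lambda v(x)+(Gx-q)$. Taking $q\in\Gamma$ in (7) gives $f(x_n)\to f^*$. The last claim then follows from weak lower semicontinuity. □

**Lemma 3** (see [13]). *Suppose that $W_n\ge0$ and $W_{n+1}\le(1-s_n)W_n+s_n\tau_n+\epsilon_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, $\limsup\tau_n\le0$, $\epsilon_n\ge0$, and $\sum\epsilon_n<\infty$. Then $W_n\to0$.*

## 3. Main Results

Let $Q:C\to C$ be a $\rho$-contraction, let $f_\alpha=f+\frac\alpha2\|\cdot\|^2$, and let $\sigma_1,\dots,\sigma_m\in[0,1]$. Starting from $x_0\in C$, consider the scheme

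$$\begin{aligned}
y_{n,0}&=\beta_nQx_n+(1-\beta_n)P_C\big(x_n-\lambda\nabla f_{\alpha_n}(x_n)\big),\\
y_{n,j}&=\sigma_jy_{n,j-1}+(1-\sigma_j)P_C\big(y_{n,j-1}-\lambda\nabla f_{\alpha_n}(y_{n,j-1})\big),\quad j=1,\dots,m,\\
x_{n+1}&=y_{n,m},
\end{aligned}\tag{8}$$

where

$$\alpha_n\ge0,\quad\sum\alpha_n<\infty,\qquad\beta_n\in(0,1),\quad\beta_n\to0,\quad\sum\beta_n=\infty.\tag{9}$$

For $m=1$ this is scheme (112) of [1] with constant relaxation, zero bifunctions, and $S_i=I$. We denote by $x^*$ the fixed point of $P_\Gamma Q$, so that $\langle Qx^*-x^*,q-x^*\rangle\le0$ for all $q\in\Gamma$. One cycle of (8) with $\alpha_n=\beta_n=0$ is the mapping

$$R=G_{1-\sigma_m}\cdots G_{1-\sigma_1}G.$$

**Definition 4.** The parameters $(\lambda;\sigma_1,\dots,\sigma_m)$ are *admissible* if (8) converges strongly to $x^*$ for all $H,C,f,Q,x_0$ as above and all sequences satisfying (9). The supremum of $\lambda L$ over all admissible parameters is denoted by $\Lambda_m$.

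We begin with four lemmas. The first two lead to convergence, and the other two produce counterexamples. The first one replaces nonexpansiveness by an energy inequality.

**Lemma 5.** *Suppose that, for some real $A,B$ and some $c>0$, the function*

$$V=f-f^*+A\langle\nabla f,v\rangle+B\|v\|^2$$

*satisfies $V(x)\ge0$ and $V(Rx)\le V(x)-c\|v(x)\|^2$ for all $x\in C$. Then, under (9), the sequence (8) converges strongly to $x^*$.*

*Proof.* Put $\tilde g=\nabla f-\nabla f(x^*)$, $r=\|v\|+\|\tilde g\|$, and $\pi(x)=\langle\nabla f(x^*),x-x^*\rangle$. For $t\in[0,1]$, Lipschitz continuity gives

$$\|v(G_tx)\|\le K\|v(x)\|,\qquad r(G_tx)\le Kr(x),\qquad r(x)\le K\|x-x^*\|.\tag{10}$$

Let $\mathcal A$ be the linear space of functions $U:C\to\mathbf R$ with $U(x^*)=0$ such that, for some $K$,

$$|U(x)-U(x')|\le K\big(r(x)+\|x-x'\|\big)\|x-x'\|,\qquad\forall x,x'\in C.\tag{11}$$

By (10), $\mathcal A$ is invariant under $U\mapsto U\circ G_t$. It contains $\|v\|^2$, $\langle\tilde g,v\rangle$, and $f-f^*-\pi$. It also contains $\pi\circ G$, because (6) gives

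$$\pi(Gx)-\pi(Gx')\le\langle v(x)-\tilde g(x),Gx-Gx'\rangle,$$

and $x,x'$ may be interchanged.

Since $\langle\nabla f(x^*),v\rangle=(\pi-\pi\circ G)/\lambda$, we have $V\in\mathcal A+\mathbf R\pi$. The point $Rx$ is a fixed convex combination of the $m+1$ projections computed during a cycle, so $\pi\circ R\in\mathcal A$. Hence $U:=V\circ R+c\|v\|^2$ belongs to $\mathcal A$, and

$$0\le U(x)\le K\|x-x^*\|^2,\qquad U(Rx)\le V(Rx)=U(x)-c\|v(x)\|^2.\tag{12}$$

Next, (6) and the optimality of $x^*$ give $\langle v(x)-\tilde g(x),Gx-x^*\rangle\ge0$. By Lemma 1,

$$\langle v(x),x-x^*\rangle\ge\|\tilde g(x)\|^2-\lambda\langle\tilde g(x),v(x)\rangle,$$

and therefore

$$\|G_tx-x^*\|^2\le\|x-x^*\|^2-t\lambda\|\tilde g(x)\|^2+K\|v(x)\|^2.\tag{13}$$

Fix $n$ and write $x=x_n$, $D=\|x-x^*\|$, and $\varepsilon=\beta_n(1+D)$. Let $\bar x$ be the result of the $n$th cycle with $\alpha_n$ replaced by $0$. Its first intermediate point $y=Gx+\beta_n(Qx-Gx)$ satisfies $\|y-Gx\|\le K\varepsilon$. Thus $\|v(y)\|\le K(\|v(x)\|+\varepsilon)$ and $\|\bar x-Rx\|\le K\varepsilon$. Expanding $\|y-x^*\|^2$ and applying (13) to every step, we obtain

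$$\|\bar x-x^*\|^2\le D^2-\lambda\|\tilde g(x)\|^2+K_1\|v(x)\|^2+2\beta_n\langle Qx-x,x-x^*\rangle+K\varepsilon(r(x)+\varepsilon).$$

By (11) and (12),

$$U(\bar x)\le U(x)-c\|v(x)\|^2+K\varepsilon(r(x)+\varepsilon).$$

Set $W=\|\cdot-x^*\|^2+c^{-1}(K_1+1)U$ and $W_n=W(x_n)$, so that $D^2\le W_n\le KD^2$. Restoring the regularization moves $\bar x$ by at most $K\alpha_n(1+D)$, and hence changes $W$ by at most $K\alpha_n(1+D^2)$. Young's inequality and the contraction property of $Q$ now give $c',c''>0$ such that

$$W_{n+1}\le(1-c'\beta_n)W_n-c''r(x_n)^2+2\beta_n\langle Qx^*-x^*,x_n-x^*\rangle+K(\beta_n^2+\alpha_n)(1+W_n).\tag{14}$$

The inner product is at most $K\sqrt{W_n}$. For large $n$ it follows that

$$W_{n+1}\le(1-c'\beta_n/2)W_n+K\beta_n+K\alpha_n(1+W_n).$$

Since $\sum\alpha_n<\infty$, the sequence $\{W_n\}$ is bounded.

Finally, put $\tau_n=2\langle Qx^*-x^*,x_n-x^*\rangle-c''r(x_n)^2/\beta_n$. Along any subsequence on which $\tau_n\ge0$, we have $r(x_n)\to0$, so its weak cluster points lie in $\Gamma$ by Proposition 2. Thus $\limsup\tau_n\le0$. Lemma 3 applied to (14) yields $W_n\to0$. □

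The next lemma uses $\varphi=\langle\nabla f,v\rangle-\frac12\|v\|^2$, which is a multiple of Fukushima's regularized gap function [14]. By (6),

$$\varphi=\tfrac12\|v\|^2-\langle\nu,v\rangle\ge\tfrac12\|v\|^2\quad\text{on }C.$$

**Lemma 6.** *Let $\lambda\ge1$ and $\sigma_j=1-1/\lambda$ for all $j$. Then, for every $x\in C$,*

$$(m+\lambda)\big(f(Rx)-f(x)\big)+\frac{m(m+1)}2\varphi(Rx)\le\lambda^2(\lambda-1)\varphi(x).\tag{15}$$

*Proof.* A relaxed step sends $y\in C$ to $y^+=y-v(y)$. From (5) and (7), for $q\in C$,

$$f(y^+)\le f(y)-\varphi(y),\qquad \tfrac12\|y^+-q\|^2\le\tfrac12\|y-q\|^2-\big(f(y)-f(q)\big)+\lambda\varphi(y).\tag{16}$$

We claim that $\varphi(y^+)\le\varphi(y)$. Put $u=v(y^+)-v(y)$ and $w=\nabla f(y^+)-\nabla f(y)$. Since $Gy-Gy^+=v(y)+\lambda u$, the two inequalities in (6) imply $\langle\nu(y),u\rangle\ge0$. Hence

$$\varphi(y^+)-\varphi(y)=\langle w,v(y)+u\rangle-\langle\nu(y),u\rangle-\tfrac12\|u\|^2\le\langle w,v(y)\rangle+\tfrac12\|w\|^2\le0,$$

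where the last inequality follows from Lemma 1.

Now let $y_0=Gx$, $y_{j+1}=y_j^+$, and $d_j=f(y_j)-f(x)$. Summing (16) with $q=x$ gives

$$\sum_{j<m}d_j\le\tfrac12\lambda^2\|v(x)\|^2+\lambda(d_0-d_m).\tag{17}$$

By (5) and (6), $d_0\le(\lambda^2/2-\lambda)\|v(x)\|^2$. Consequently,

$$\sum_{j<m}d_j+\lambda d_m\le\tfrac12\lambda^2(\lambda-1)\|v(x)\|^2\le\lambda^2(\lambda-1)\varphi(x).$$

The claim and (16) give $d_j\ge d_m+(m-j)\varphi(y_m)$. This proves (15). □

For the counterexamples we use sums of one-sided Huber functions of adjacent coordinates. Such sums were introduced for gradient descent by Jung, Cho, and Yun [9]. The new ingredient is the effect of the constraint. On an orthant, a step of (3) removes at most the fraction $t_k$ of a coordinate, however large the gradient is. An overshoot therefore persists, and it can be used to drive the next coordinate a long way.

Put $h_k=\lambda t_k$, and call the sum of the $h_k$ over a set of indices its *mass*. Fix $\theta\in[3,\lambda/2]$, call step $k$ *long* if $h_k>\theta$, and suppose that there are infinitely many long steps. Divide the indices into consecutive *rounds* $i=0,1,\dots$, each consisting of three consecutive intervals:

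(i) $I_0$ ends as soon as its mass reaches $1$;

(ii) $I_1$ ends as soon as its mass reaches $\theta$;

(iii) $I_2$ ends with its first long step.

A long step can occur only at the end of an interval, so a round has at most three long steps. Let $S_i$ be the mass of the interval $I_2$ of round $i$ without its last step, and define

$$a_0=1,\qquad a_{i+1}=\frac{2^{-10}\theta^{3/2}}{\theta+S_i}\,a_i.\tag{18}$$

**Lemma 7.** *Let $C$ be the nonnegative cone of $\ell^2$, and let $z_0=(1,0,0,\dots)$. There is a convex $f\ge0$ with $1$-Lipschitz gradient and $f(0)=0$ for which (3) satisfies*

$$f(z_k)\ge2^{-20}\frac{\theta}{\theta+S_i}\,a_i^2\quad\text{whenever $k$ belongs to round $i$.}\tag{19}$$

*Proof.* For $\xi=(\xi_0,\xi_1,\dots)$ we take

$$f(\xi)=\sum_{j\ge0}\psi_j(\mu_j),\qquad\mu_j=\xi_j-\gamma_j\xi_{j+1}-\ell_j,\qquad\psi_j(s)=\int_0^s\min\{u_+/4,\,p_j\}\,du,$$

with $0<\gamma_j\le1$, $\ell_j\ge0$, and $p_j>0$. The operator $\xi\mapsto(\xi_j-\gamma_j\xi_{j+1})_j$ has norm at most $2$. Hence $f$ is convex, its gradient is $1$-Lipschitz, and $0\le f(\xi)\le\frac12\|\xi\|^2$.

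Write $w_j=\psi_j'(\mu_j)\in[0,p_j]$. If $\mu_j\ge4p_j$, then $w_j=p_j$ and $f\ge p_j\mu_j/2$. The coordinates $\xi_j(k)$ of $z_k$ obey

$$\xi_j(k+1)=\xi_j(k)+h_k\max\{\gamma_{j-1}w_{j-1}-w_j,\ -\xi_j(k)/\lambda\},\tag{20}$$

where the term with index $-1$ is zero.

Round $i$ uses the terms $j=3i,\,3i+1,\,3i+2$. Their parameters, together with auxiliary indices $k_j$, are as follows.

| $j$ | $\gamma_j$ | $p_j$ | $k_j$ |
|---|---|---|---|
| $3i$ | $1$ | $a_i/8$ | $\min I_0-1$ |
| $3i+1$ | $\theta^{-1/2}$ | $a_i/256$ | $\min I_0$ |
| $3i+2$ | $1$ | $a_{i+1}/\theta$ | $\min I_1$ |

Set $\ell_0=0$. For $j\ge1$ set $\ell_j=\max_{k\le k_j}\xi_j(k)$, computed from the terms with index below $j$. Then $w_j=0$ at $z_0,\dots,z_{k_j}$. Since the $k_j$ increase, adding the terms with index at least $j$ does not alter $z_0,\dots,z_{k_j+1}$. The definition is therefore consistent, and all coordinates beyond $\xi_j$ vanish up to index $k_j+1$.

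We prove by induction that

$$\xi_{3i}\ge\ell_{3i}+a_i\quad\text{at the first index of round }i.\tag{21}$$

This is true for $i=0$. Assume it for $i$. To simplify the notation, subtract $3i$ from the indices of coordinates and terms, and write $a=a_i$ and $S=S_i$. At the start of the round, $\xi_1=\xi_2=\xi_3=0$; also $\ell_1=0$. All rates below are per unit mass and are read from (20).

*The interval $I_0$.* The quantity $\mu_0$ falls at a rate of at most $2p_0$. At any index of $I_0$, the mass already spent in $I_0$ is less than $1$. Thus $\mu_0\ge a-2p_0=6p_0$ on $I_0$. It follows that $\xi_1$ grows at a rate of at least $p_0-p_1\ge16p_1$. If $T\ge1$ is the mass of $I_0$, then $\xi_1\ge16p_1T$ at the start of $I_1$.

*The interval $I_1$.* At any index of $I_1$, the mass already spent in $I_1$ is less than $\theta\le\lambda/2$. The second entry of the maximum in (20) therefore gives $\xi_1\ge8p_1T$. Moreover,

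$$\gamma_1\xi_2\le\gamma_1^2p_1(T+\theta)\le2p_1T.$$

Hence $\mu_1\ge6p_1$ on $I_1$.

*The interval $I_2$.* The coordinate $\xi_2$ is nondecreasing up to the start of $I_1$, so $\mu_2=0$ at that index. By (18), $\gamma_1p_1\theta=4p_2(\theta+S)$. During $I_1$, the quantity $\mu_2$ grows at a rate of at least $\gamma_1p_1-2p_2>0$. Afterwards it falls at a rate of at most $2p_2$. Thus, on $I_2$,

$$\mu_2\ge(\gamma_1p_1-2p_2)\theta-2p_2S=2p_2(\theta+S)\ge6p_2.$$

Since $w_3=0$ throughout the round, $\xi_3$ is nondecreasing, and the final long step raises it by at least $\theta p_2=a_{i+1}$. This proves (21) for $i+1$.

On the three intervals, $f(z_k)$ is at least $3p_0^2$, $3p_1^2$, and $p_2^2(\theta+S)$, respectively. Each of these bounds implies (19). □

For a finite list of steps, define

$$N(\theta)=\#\{k:h_k>\theta\},\qquad M(\theta)=\sum_k\min\{h_k,\theta\}.\tag{22}$$

The function $M$ is continuous and piecewise linear, with $M'=N$ except at finitely many points. The idea of scanning a cutoff until either a hard instance appears or the mass is controlled comes from Ma and Chen [8].

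**Lemma 8.** *Let $\theta_0=2^{200}$. Suppose that $h_0,\dots,h_{n-1}$, with the two largest omitted, have a sum greater than $4\theta_0n$. Then there are a dimension $d$, a convex $f\ge0$ on $\mathbf R^d$ with $1$-Lipschitz gradient and $f(0)=0$, and a unit vector $z_0\in C=\mathbf R^d_+$ such that (3) gives $f(z_n)\ge1$.*

*Proof.* Let $h$ be the third largest step. Then $h>4\theta_0$ and

$$M(h/2)\ge\tfrac12M(h)>2\theta_0n\ge2M(\theta_0).$$

Since $(\log M)'=N/M$ and $\int_{\theta_0}^\infty\theta^{-5/4}d\theta<\log2$, some $\theta\in[\theta_0,h/2]$ satisfies $M\le\theta^{5/4}N$. For this $\theta$ we have $N\ge3$ and $\theta\le\lambda/2$.

Put $t_k=1$ for $k\ge n$ and apply Lemma 7. Let $J$ be the round containing the index $n$. Then $N\le3J+2$, so $J\ge1$ and $N\le5J$. Furthermore,

$$\sum_{i<J}(\theta+S_i)\le M,\qquad\theta+S_J\le M,\qquad M\le5J\theta^{5/4}.$$

Set $\omega=2^{-13}\theta^{1/4}\ge2^{37}$. The arithmetic-geometric mean inequality and (18) give $a_J\ge\omega^J$. By (19),

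$$f(z_n)\ge\frac{2^{-20}\omega^{2J}}{5J\theta^{1/4}}\ge\frac{2^{-36}\omega^{2J-1}}{J}\ge1.$$

The terms belonging to later rounds may be deleted, which leaves a finite-dimensional problem. □

**Theorem 9.** *For every $m\ge1$,*

$$\Big(\frac{m(m+1)}2\Big)^{1/3}\le\Lambda_m\le2^{31}m^{2/3}.$$

*More precisely, the following statements hold.*

(i) *If $\lambda L\ge1$, $(\lambda L)^2(\lambda L-1)<m(m+1)/2$, and $\sigma_j=1-1/(\lambda L)$ for all $j$, then the parameters are admissible.*

(ii) *Let $\lambda L>2^{31}m^{2/3}$, and let $\sigma_1,\dots,\sigma_m\in[0,1]$ be arbitrary. There is $\delta>0$ with the following property. For any sequences $\alpha_n,\beta_n\in[0,\delta]$, there is a problem on the nonnegative cone of $\ell^2$, with $0\in\Gamma$ and $Q=0$, for which (8) generates an unbounded sequence.*

*Proof.* (i) By Lemma 6, the function

$$V=f-f^*+\frac{m(m+1)}{2(m+\lambda)}\varphi$$

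satisfies the hypotheses of Lemma 5.

(ii) Let $\{t_k\}$ repeat the pattern $(1,1-\sigma_1,\dots,1-\sigma_m)$, and compute $N$ and $M$ over one period. Then $N(\theta)\ge1$ for $\theta\le\lambda/2$. We claim that some $\theta\in[2^{30},\lambda/2]$ satisfies

$$M\le2^{-13}\theta^{3/2}N.\tag{23}$$

Otherwise, $(\log M)'<2^{13}\theta^{-3/2}$ almost everywhere on this interval. Integration gives $M(\lambda/2)\le2M(2^{30})\le2^{32}m$. On the other hand, the failure of (23) at $\lambda/2$ gives $M(\lambda/2)>2^{-13}(\lambda/2)^{3/2}>2^{32}m$. This is a contradiction.

Fix such a $\theta$. The first $J$ rounds contain at most $3J$ long steps, so they meet at most $3J/N+1$ periods. For $J\ge N$ it follows that

$$\sum_{i<J}(\theta+S_i)\le4JM/N.$$

By (18), (23), and the arithmetic-geometric mean inequality, $a_J\ge2^J$. In view of (21), the orbit in Lemma 7 is unbounded.

It remains to include $\alpha_n$ and $\beta_n$. Keep $a_i,\gamma_j,p_j,k_j$ unchanged, and define the numbers $\ell_j$ by the same rule along the successive points of (8). In the rest of the proof, $K$ depends only on $\lambda$ and $m$. With $Q=0$, a step of (8) differs from (20) in coordinate $j$ by a nonpositive error of size at most

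$$\delta\big((1+\lambda)\xi_j+\lambda p_{j-1}\big),\qquad p_{-1}:=0.$$

In particular, coordinates that have not yet been reached remain zero.

A round has at most $3(m+1)$ steps. For $i\ge1$, the coordinate $\xi_{3i}$ is zero at the start of round $i-1$ and grows at a rate of at most $p_{3i-1}=a_i/\theta$. For $i=0$, it never exceeds $1$. The next three coordinates are zero at the start of round $i$ and grow at rates of at most $a_i$. All four are therefore bounded by $Ka_i$ during round $i$. Hence their accumulated errors in that round are at most $K\delta a_i$. This also bounds the failure of the two monotonicity statements used in Lemma 7.

On the other hand, $p_{3i},p_{3i+1},p_{3i+2}$, and $a_{i+1}$ are all at least $a_i/K$. Repeat the induction of Lemma 7 with $\frac9{10}a_i$ in place of $a_i$ in (21). On the three intervals we obtain, successively,

$$\mu_j\ge5p_j-K\delta a_i\ge4p_j,\qquad j=3i,\ 3i+1,\ 3i+2,$$

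provided that $\delta$ is small, independently of $i$. After the final step,

$$\xi_{3i+3}-\ell_{3i+3}\ge a_{i+1}-K\delta a_i\ge\tfrac9{10}a_{i+1}.$$

This closes the induction, so the points $y_{n,j}$ are unbounded. Since $\|y_{n,j}\|\le K\|x_n\|$, the sequence $\{x_n\}$ is unbounded as well. □

*Remark 10.* The exponent $2/3$ is caused by the constraint. If $C=H$, then $\nu=0$, and the term $\lambda\varphi(y)$ in (16) may be replaced by $\varphi(y)$. Inequality (17) becomes $\sum_{j=1}^md_j\le\lambda^2\varphi(x)$, whence

$$m\big(f(Rx)-f(x)\big)+\frac{m(m-1)}2\varphi(Rx)\le\lambda^2\varphi(x).$$

With the relaxations of Theorem 9(i), Lemma 5 then gives strong convergence whenever $1\le(\lambda L)^2<m(m-1)/2$.

The next theorem allows arbitrary, nonperiodic relaxations. All parameters, including $\lambda$, may depend on the number of steps.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $L>0$, $\lambda>0$, and $t_0,\dots,t_{n-1}\in[0,1]$. Then there are a dimension $d$, a solvable problem (1) with $C=\mathbf R^d_+$ and $L$-Lipschitz gradient, and a point $z_0\in C\setminus\Gamma$ such that (3) satisfies*

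$$\min_{0\le k\le n}f(z_k)-f^*\ge\frac{c\,L\operatorname{dist}(z_0,\Gamma)^2}{n}.\tag{24}$$

*Proof.* Put $\Theta=4\theta_0n$. Let $k^*\le n$ be the largest index for which $h_0,\dots,h_{k^*-1}$, with the two largest omitted, have a sum of at most $\Theta$. Denote the omitted steps by $b$ and $b'$, taking a missing step to be zero.

We first treat the indices $k\le k^*$. Let $\psi$ be the Huber function on $\mathbf R$:

$$\psi(0)=0,\qquad\psi'(s)=\max\{-1,\min\{s,1\}\}.\tag{25}$$

There is $s_0\in[0,60\Theta]$ at a distance of at least $3\Theta$ from each of the nine numbers $\varepsilon b+\varepsilon'b'$, where $\varepsilon,\varepsilon'\in\{-1,0,1\}$. Let $s_{k+1}=s_k-h_k\psi'(s_k)$. By induction, for $k\le k^*$ all preceding increments equal $\pm h_j$, and $s_k$ lies within $\Theta$ of one of the numbers $s_0-\varepsilon b-\varepsilon'b'$. Thus $|s_k|\ge2\Theta$ and $\psi(s_k)\ge\Theta$. On a sufficiently large half-line the projection is inactive during these steps. A translation turns this example into a problem on $\mathbf R_+$.

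For each $k$ with $k^*<k\le n$, Lemma 8 supplies a problem with initial distance at most $1$ whose error at index $k$ is at least $1$.

On a cone, replacing $f$ by $\kappa^2f(\cdot/\kappa)$ and $z_0$ by $\kappa z_0$ multiplies the iterates by $\kappa$ and preserves the Lipschitz constant. Apply this with $\kappa=1/(60\Theta)$ to the Huber problem and with $\kappa=n^{-1/2}$ to each of the other problems. Then form their direct sum. The iteration acts separately on the summands. The squared initial distance is at most $2$, and the error at every index $k\le n$ is at least

$$\min\Big\{\frac1{3600\Theta},\frac1n\Big\}=\frac1{14400\,\theta_0n}.$$

This proves (24). □

*Remark 12.* Theorems 9 and 11 compare with earlier work as follows.

(a) The choice $\lambda=1/L$, $t_k=1$ has the classical error bound $L\operatorname{dist}(z_0,\Gamma)^2/(2n)$. Thus $1/n$ is the exact optimal order for (3). The unconstrained lower bounds [8–11] also apply to (3), but they give at best the order $n^{-p}$, where $p=\log_2(1+\sqrt2)$.

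(b) If $C=H$, the silver steps of [6] can be realized by (3): take $\lambda=\max h_k$ and $t_k=h_k/\lambda$. With constraints, (2) retains the order $n^{-p}$ [7], while (3) does not. The two iterations coincide without constraints, yet their optimal rates on orthants have different exponents.

(c) For MP (1), Theorem 9(i) removes the restriction $\lambda<2/L$ of [1] by using about $\sqrt2\,(\lambda L)^{3/2}$ relaxed steps per cycle. Part (ii) shows that this number has the right order. No condition on the variation of $\{\beta_n\}$ is needed.

(d) The constants in the negative results have not been optimized. Adaptive relaxations and overrelaxations $t_k>1$ are not covered.

## 4. Applications

We now apply Lemma 5 to the case $m=1$, $\sigma_1=\sigma$, which is the minimization scheme of [1]. The proof combines several instances of (5), in the manner of performance estimation [12].

**Theorem 13.** *Let $m=1$ and $2/3\le\sigma<1$. The parameters $(\lambda;\sigma)$ are admissible if $0<\lambda<2/(\sigma L)$, and they are not admissible if $\lambda>2/(\sigma L)$. In particular, $\sigma=2/3$ permits every $\lambda\in(0,3/L)$.*

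*Proof.* For $\lambda<2$, inequalities (5) and (6) show that Lemma 5 applies with $V=f-f^*$.

Let $2\le\lambda<2/\sigma$, and put

$$b=(1-\sigma)\lambda,\qquad\eta=2+b-\lambda,\qquad\kappa=3\lambda-b-6.$$

Then $\lambda<3$, $0<b<1$, $\eta>0$, and $|\kappa|\le2$. Given $x\in C$, let $y=Gx$, $z=Gy$, $x'=Rx=\sigma y+(1-\sigma)z$, and $y'=Gx'$. The subscripts $0,1,2$ indicate values at $x,y,x'$, respectively, and $g_i=v_i-\nu_i$ are the gradients at these points.

Add the left inequality in (5) for the ordered pairs $(x,x')$, $(x,y)$, $(y,x')$, $(x',y)$, with the weights $\frac23,\frac13,1,\frac23$. This gives

$$\begin{aligned}f(x)-f(x')\ge{}&\langle g_2,\lambda v_0+bv_1\rangle+\tfrac13\langle g_1-g_2,\lambda v_0-2bv_1\rangle\\&+\tfrac12\|g_0-g_2\|^2-\tfrac13\langle g_0-g_2,g_1-g_2\rangle+\|g_1-g_2\|^2.\end{aligned}\tag{26}$$

Introduce

$$c_0=\frac{17+\lambda}{18},\qquad c_1=\frac{3\lambda-b}{18},\qquad c_2=\frac{17-3\lambda}{18},$$

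$$E=v_1-v_2,\qquad P=(\lambda-1)v_0+(b+1)v_2,\qquad w=\tfrac16(\kappa E-P),$$

$$Z=\tfrac{\lambda+b}4\|v_0+v_2\|^2+\tfrac\eta4\|v_0-v_2\|^2,$$

$$u=z-y'+(\lambda-c_0)v_0+(b+c_1)v_1+(c_0+c_2)v_2,$$

and set

$$V=f-f^*+\tfrac b2\|v\|^2+c_0\langle\nu,v\rangle.$$

Substitute $g_i=v_i-\nu_i$ in (26), use $z-y'=(b-\lambda)v_1+\lambda v_2$, and complete the square. The result is

$$\begin{aligned}V(x)-V(x')\ge{}&Z+\tfrac13\langle E,P\rangle+\big(1-\tfrac{2b}3\big)\|E\|^2-\|w\|^2\\
&+\big\|\nu_1-\nu_2-\tfrac16(\nu_0-\nu_2)+w\big\|^2+\tfrac{17}{36}\|\nu_0-\nu_2\|^2\\
&+\langle\nu_0,c_1v_1+c_2v_2\rangle+\langle\nu_1,z-y'\rangle-\langle\nu_2,u\rangle.\end{aligned}\tag{27}$$

The three terms in the last line are nonnegative by (6). Indeed,

$$\lambda(c_1v_1+c_2v_2)=c_2(y-y')+\big(c_1-(1-\sigma)c_2\big)(y-z),$$

$$\begin{aligned}\lambda u={}&(\lambda-c_0)(x-y')+\big(b-\lambda+c_0+c_1+\sigma(c_0+c_2)\big)(y-y')\\&+\big(\lambda-b-c_1+(1-\sigma)(c_0+c_2)\big)(z-y').\end{aligned}$$

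All coefficients here are positive, because $1<c_0<2$, $\frac5{18}\le c_1\le\frac12$, $0<c_2\le\frac{11}{18}$, $\sigma(c_0+c_2)>1$, and $1<\lambda-b<2$.

Since $P=\frac{\lambda+b}2(v_0+v_2)-\frac\eta2(v_0-v_2)$, the Cauchy-Schwarz inequality gives $\|P\|^2\le2(b+1)Z$. The first line on the right of (27) is therefore at least

$$\frac{1-b}2Z+\frac1{36}\Big(8\|P\|^2+(12+2\kappa)\langle P,E\rangle+(12-\kappa^2)\|E\|^2\Big).$$

As $|\kappa|\le2$, the expression in parentheses is at least $8(\|P\|-\|E\|)^2$. Also $Z\ge\frac\eta2\|v_0\|^2$. Hence

$$V(Rx)\le V(x)-\tfrac14(1-b)\eta\|v(x)\|^2.$$

Finally, $c_0\le2\le\lambda$ implies that $x-c_0v(x)\in C$, and (5) gives $V(x)\ge f(x-c_0v(x))-f^*\ge0$. Lemma 5 proves admissibility.

Now let $\sigma\lambda>2$. Take $C=H=\mathbf R$, the function (25), $Q=0$, $\alpha_n=0$, $\beta_n=\delta/(n+1)$, and $x_0=\sigma\lambda/2>1$. Put $e_n=|x_n|-\sigma\lambda/2$. As long as $e_n$ and $\delta$ are small, both gradients in a cycle have modulus $1$, and

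$$e_{n+1}=-(1-\beta_n)e_n-\beta_n\lambda(1-\sigma/2).$$

These affine maps are nonexpansive. Their fixed points $-\lambda(1-\sigma/2)\beta_n/(2-\beta_n)$ form a monotone sequence of size $O(\delta)$. By induction, $|e_n|\le K\delta$ for all $n$ if $\delta$ is small. Thus $\{x_n\}$ does not converge to $x^*=0$. □

*Remark 14.* The last example works for every $\sigma$ with $\sigma\lambda>2$. The function $f(x)=x^2/2$ likewise excludes $(\lambda-1)(b-1)>1$. Together with Theorem 13, these examples give

$$3\le\Lambda_1\le2+\sqrt2.$$

We have not determined the exact threshold for $\sigma<2/3$.

*Remark 15.* Theorem 13 does not extend to the general scheme (30) of [1], which applies a strict pseudocontraction $T$ after the second projection. Take $C=\mathbf R$, $f(x)=x^2/2$, $Q=0$, $T=-I$, and $\gamma_n=0$ there, with zero bifunctions and $S_i=I$. One cycle multiplies $|x_n|$ by a factor tending to $(\lambda-1)\big(\sigma+(1-\sigma)(\lambda-1)\big)$, which exceeds $1$ for every $\lambda>2$.

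## References

[1] L.-C. Ceng, H.-K. Xu, and C.-F. Wen, "Relaxed viscosity approximation methods with regularization for constrained minimization problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 531859, 2013.

[2] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[3] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM Journal on Optimization*, vol. 27, pp. 2153–2181, 2017.

[4] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[5] B. Grimmer, "Provably faster gradient descent via long steps," *SIAM Journal on Optimization*, vol. 34, pp. 2588–2608, 2024.

[6] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization," *Mathematical Programming*, published online 2024.

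[7] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," in *Conference on Learning Theory*, 2025; arXiv:2412.05497.

[8] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[9] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032, 2026.

[10] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

[11] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[13] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

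[14] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.
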